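# Learning Prescription Policies and Disease Progression Dynamics from Patient States Alone

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether a Boltzmann policy for a Markov Decision Process (MDP) can be learned from independent draws of the stationary state, with no actions and no next states. We consider policies that score an action by the expected features of the next state. If $r$ of the $n$ weights are nonzero and all are bounded by $K$, a one-pass algorithm attains Kullback-Leibler (KL) error $O(rK\sqrt{\log n/m})$ from $m$ states. This is optimal for $r\le\sqrt n$. We then allow an arbitrary weight for each of $k$ states, which includes the problem of inverting the steady state of a Markov chain. For that problem, regret $\varepsilon$ requires order $k^3/\varepsilon^2$ states, up to a factor $\log k$, even if the chain mixes in constant time. If patients keep their state with probability at least $\lambda$, then $O(k/(\lambda\varepsilon^2))$ states suffice, however slowly the chain mixes. The reason is a sharp reverse data-processing inequality.**

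## I. Introduction

Zhu, Xu and Paschalidis [1] learn a prescription policy and the dynamics of a disease from records $(x,a,y)$, consisting of a state, a prescription and a follow-up state. Many health data sets, such as prevalence surveys, contain only $x$. It is natural to ask whether the other two entries are needed, and what it costs to do without them.

For arbitrary features they are needed, since the states cannot distinguish two drugs with the same effect. However, the policy features in the example of [1, Sec. V] have a special form: each is the expectation of a function of the next state. In equilibrium, the next state has the same law as the present one. Hence the present state can stand in for the prescription. This paper determines how accurate the substitution is.

### A. Related work

The guarantees in [1], [2] require observed actions. Their sample bounds are cubic in the number of actions, and their regret bounds involve a condition number.

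The closest work concerns chains that choose among neighboring states in proportion to unknown weights. Kumar et al. [3] showed that the exact stationary distribution determines such a chain; see also [4]. Maystre and Grossglauser [5] observed that arrival and departure counts are sufficient statistics. They suggested replacing a missing count by the other one, without an error bound. For these chains, that replacement gives our loss function.

Chang et al. [6] bound the parameter error when both counts come from the same table of transitions. Their bound depends on a spectral gap and, exponentially, on the size of the parameters. The related entropic transport problem has sampling guarantees for bounded costs [7] and a stability theory [8]. Dettmer and Berg [9] propose another method for fitting chains to stationary samples. We are not aware of earlier minimax rates for steady-state inversion from sampled states.

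Our loss is related to the dual of entropy-regularized control [10], to inverse control with a parameterized value function [11], [12], and to pseudo-likelihood [13]. Our main lower bound uses the moment-matching method of [14], [15].

### B. Contributions

We show that the logarithmic dependence on the number of features in [1], [2] survives the loss of the actions, and we find the optimal rate (Theorem 2).

For lazy policies, we bound the divergence between two policies by a divergence between their state distributions, with the best constant (Theorem 4). This yields the optimal KL rate, with no bound on the weights or the mixing time (Theorem 5).

Our main result is that, without laziness, the sample complexity of steady-state inversion is cubic in the number of states, up to a logarithm (Theorem 7).

Sec. II defines the model and Sec. III the learning problem. Sec. IV gives the results, Sec. V constructs the example behind the cubic lower bound, and Sec. VI concludes.

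## II. Notation and Preliminaries

Prime denotes transpose, logarithms are natural, and $c$ denotes a positive absolute constant that may change between occurrences.

The MDP has a state space $\mathscr X$ of size $k$, finite action sets $\mathscr A_x$, a transition law $P(y|x,a)$ and a reward $R(x,a)$. We assume that every state can be reached from every other under some sequence of actions. Given features $f:\mathscr X\to[0,1]^n$ and base weights $q(a|x)>0$, the *lookahead policy* with parameter $\theta\in\mathbb R^n$ is

$$\mu_\theta(a|x)=\frac{q(a|x)e^{\theta'\phi(x,a)}}{Z_\theta(x)},\qquad \phi(x,a)=\sum_yP(y|x,a)f(y),\tag{1}$$

where $Z_\theta(x)$ normalizes. The policies in [1, Sec. V] have this form with $q\equiv1$.

Each $\theta$ induces a unique stationary distribution $\pi_\theta>0$. Write $\eta_\theta(x,a)=\pi_\theta(x)\mu_\theta(a|x)$ and $\overline R(\theta)=\sum_{x,a}\eta_\theta(x,a)R(x,a)$.

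*Definition 1:* The model is *tabular* if $n=k$ and $f(y)$ is the indicator vector of $y$. It is *deterministic* if $\mathscr A_x$ is a set $\mathscr N_x$ of states and action $y$ leads to state $y$.

In a deterministic model, $\mu_\theta(y|x)$ is itself a Boltzmann transition law, with features that depend on the destination. Learning it means learning the disease dynamics. Deterministic tabular models are the chains of [3], [5].

*Definition 2:* Suppose every state has a *hold action* $a_0$, with $P(x|x,a_0)=1$. For $0<\lambda<1$, call $\theta$ *$\lambda$-lazy* if $h_\theta(x):=\mu_\theta(a_0|x)\ge\lambda$ for all $x$. Let $\Theta_\lambda$ be the set of such $\theta$, and let $\Gamma=(1-\lambda)/\lambda$.

For a policy $\mu$ with stationary distribution $\pi$, let

$$D(\mu\|\tilde\mu)=\sum_x\pi(x)\,\mathrm{KL}\big(\mu(\cdot|x)\,\|\,\tilde\mu(\cdot|x)\big).$$

We abbreviate $D(\mu_\theta\|\mu_\vartheta)$ to $D(\theta\|\vartheta)$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. We also use

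$$d_H^2(p,\tilde p)=\sum\big(\sqrt p-\sqrt{\tilde p}\big)^2,\qquad \Delta(p,\tilde p)=\sum\frac{(p-\tilde p)^2}{p+\tilde p}.$$

These satisfy $\|p-\tilde p\|_1^2\le2\Delta$, $\Delta\le2d_H^2$ and $d_H^2\le\mathrm{KL}\le\chi^2$.

## III. Problem Formulation

The learner knows $P$, $f$ and $q$. In a deterministic model, knowing $P$ only means knowing which moves are possible. The data are i.i.d. states $x_1,\dots,x_m$ from $\pi_{\theta^*}$, with empirical distribution $\tilde\pi$.

We measure an estimate by $D(\theta^*\|\hat\theta)$ and by its regret. For $|R|\le1$, the argument of [1, Theorem 5] gives

$$|\overline R(\theta^*)-\overline R(\hat\theta)|\le\|\eta_{\theta^*}-\eta_{\hat\theta}\|_1\le(1+\kappa)\sqrt{2D(\theta^*\|\hat\theta)}.\tag{2}$$

Here $\kappa$ is the condition number of the estimated chain $M$, that is, the ergodic coefficient of the group inverse of $I-M$. When we bound the middle term of (2) directly, no condition number appears.

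We replace the log-loss by the *state loss*

$$\ell_\theta(x)=\log Z_\theta(x)-\theta'f(x).\tag{3}$$

It is convex in $\theta$, and its gradient $\sum_a\mu_\theta(a|x)\phi(x,a)-f(x)$ lies in $[-1,1]^n$. Algorithm 1 minimizes it over an $\ell_1$ ball by the exponentiated gradient method [16].

> **Algorithm 1** Estimating a policy from states.
>
> **Initialization:** Fix $B>0$. Set $\gamma=\sqrt{2\log(2n)/m}$ and $g=0\in\mathbb R^n$.
>
> **Training:** For $i=1,\dots,m$, set
> $$\theta^{(i)}_j=-B\,\frac{\sinh(\gamma g_j)}{\sum_l\cosh(\gamma g_l)},\qquad j=1,\dots,n,$$
> and then add $\nabla\ell_{\theta^{(i)}}(x_i)$ to $g$.
>
> **Output:** $\hat\theta=\frac1m\sum_i\theta^{(i)}$.

When there is a hold action,

$$h_\theta(x)=q(a_0|x)e^{-\ell_\theta(x)}.\tag{4}$$

Thus $\Theta_\lambda$ is convex, and we can also use the convex program

$$\min_{\theta\in\Theta_\lambda}\ \sum_{i=1}^m\ell_\theta(x_i).\tag{5}$$

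By (4), this is logistic regression with every missing action recorded as "hold."

The minimum is attained whenever $\Theta_\lambda$ is nonempty. Indeed, the policy and the loss depend only on $V=\theta'f$ modulo constants, and the lazy functions $V$ form a closed convex set. Any recession direction $v$ satisfies $\sum_yP(y|x,a)v(y)\le v(x)$ for all $x,a$. The set on which $v$ is smallest is then closed under transitions, so $v$ is constant. Hence the lazy functions form a compact set modulo constants.

## IV. Main Results

We first show that the state loss can replace the log-loss.

*Lemma 1:* For any policy $\mu$ with stationary distribution $\pi$, and all $\theta,\vartheta$,

$$D(\mu\|\mu_\vartheta)-D(\mu\|\mu_\theta)=\mathbb E_\pi[\ell_\vartheta-\ell_\theta].$$

In particular, $D(\theta\|\vartheta)=\mathbb E_{\pi_\theta}[\ell_\vartheta-\ell_\theta]$.

*Proof:* By (1), the left side equals $\mathbb E[\log Z_\vartheta(x)-\log Z_\theta(x)-(\vartheta-\theta)'\phi(x,a)]$ for $x\sim\pi$ and $a\sim\mu(\cdot|x)$. Stationarity gives $\mathbb E\phi(x,a)=\mathbb Ef(y)=\mathbb Ef(x)$. ∎

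*Theorem 2:*

(a) If the states are drawn from a stationary distribution of any policy $\mu^*$, Algorithm 1 satisfies

$$\mathbb E\,D(\mu^*\|\mu_{\hat\theta})\le\min_{\|\theta\|_1\le B}D(\mu^*\|\mu_\theta)+B\sqrt{\frac{2\log(2n)}m}.$$

For an $r$-sparse target with $\|\theta^*\|_\infty\le K$ and $B=rK$, the first term vanishes.

(b) Let $n\ge4r$ and $m\ge\max(K^2,K^{-2})\log n$. There is a model with $q\equiv1$ in which every estimator $\hat\mu$ satisfies

$$\mathbb E\,D(\mu_{\theta^*}\|\hat\mu)\ge c\,rK\sqrt{\frac{\log\lfloor n/r\rfloor}m}$$

for some such target. This remains true if the next states are also observed.

*Proof:* (a) The iterates are exponentially weighted averages of the $2n$ vertices of the ball. The linear losses $\nabla\ell_{\theta^{(i)}}(x_i)'\theta$ lie in $[-B,B]$ on the ball. Convexity and the regret bound for exponential weights [17, Theorem 2.2] give

$$\sum_i[\ell_{\theta^{(i)}}(x_i)-\ell_\theta(x_i)]\le\frac{B\log(2n)}\gamma+\frac{\gamma mB}2=B\sqrt{2m\log(2n)}$$

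for every $\theta$ in the ball. Take expectations, noting that $\theta^{(i)}$ is independent of $x_i$. Jensen's inequality and Lemma 1 finish the proof.

(b) Let $d=\lfloor n/r\rfloor$, $N=2m+1$ and $\alpha^2=K^{-1}\sqrt{\log d/N}$. Then $\alpha\le1$ and $\alpha K\le1$.

States and actions are vectors in $\{0,1\}^n$, and $f(y)=y$. The next state is obtained by flipping each bit of the action independently with probability $(1-\alpha)/2$. Take $r$ disjoint blocks of $d$ coordinates. In each block, independently choose one uniform coordinate and give it weight $K$. All other weights are zero.

The policy does not depend on $x$, and its bits are independent. A chosen bit has mean $(1+u)/2$, where $u=\tanh(\alpha K/2)$, and the corresponding state bit has mean $(1+\alpha u)/2$. All other bits are fair. Note that $\alpha^2K^2/5\le u^2\le\alpha^2K^2/4$.

The observed states, their successors and the state at which $\hat\mu$ is evaluated are $N$ independent draws. Given these, the posterior mixture of the policies minimizes the expected KL divergence. This mixture factors over the blocks.

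Consider one block, with chosen coordinate $J$ and posterior weights $w_j$. Comparison with fair bits shows that the mutual information between $J$ and the data is at most $N\alpha^2u^2\le(\log d)/4$. Fano's inequality, applied to a draw from the posterior, gives

$$\mathbb Ew_J\le\frac14+\frac{\log2}{\log d}\le\frac34.$$

Under the mixture, bit $J$ has mean $(1+w_Ju)/2$. By Pinsker's inequality, the block contributes at least $\mathbb E[u^2(1-w_J)^2/2]\ge u^2/32$. The Bayes risk is therefore at least $r\alpha^2K^2/160$. ∎

Part (a) tolerates estimated dynamics. If every row of $P$ is known to total variation error $\rho$, the loss changes by at most $B\rho$ and the log-probabilities by at most $2B\rho$. The bound therefore grows by at most $4B\rho$.

Faster rates are possible for lazy policies, because the holding probability controls the fluctuations of the loss.

*Lemma 3:* For $\theta,\vartheta\in\Theta_\lambda$ and every $x$,

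$$(\ell_\vartheta(x)-\ell_\theta(x))^2\le2\Gamma\,\mathrm{KL}\big(\mu_\theta(\cdot|x)\,\|\,\mu_\vartheta(\cdot|x)\big).$$

*Proof:* If $a_0$ is the only action at $x$, both sides vanish. Otherwise let $h=h_\theta(x)$ and $F(v)=\mathrm{kl}(h\|e^v)$. Then $F(\log h)=0$ and

$$\frac{dF}{dv}=\frac{e^v-h}{1-e^v}.$$

For $\log\lambda\le v<0$, this derivative has the sign of $v-\log h$ and absolute value at least $|v-\log h|/\Gamma$. Hence $F(v)\ge(v-\log h)^2/(2\Gamma)$. Take $v=\log h_\vartheta(x)$, and apply (4) and the data-processing inequality. ∎

*Theorem 4:* For all $\theta,\vartheta\in\Theta_\lambda$,

$$D(\theta\|\vartheta)+D(\vartheta\|\theta)\le2\Gamma\,\Delta(\pi_\theta,\pi_\vartheta).\tag{6}$$

The constant $2\Gamma$ is best possible for every $\lambda$. Moreover,

$$\|\eta_\theta-\eta_\vartheta\|_1\le2\sqrt{\Delta(\pi_\theta,\pi_\vartheta)/\lambda}.\tag{7}$$

*Proof:* Let $S$ be the left side of (6), and let $X=\ell_\vartheta-\ell_\theta$. Lemma 1, the Cauchy-Schwarz inequality and Lemma 3 give

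$$S=\sum_x(\pi_\theta-\pi_\vartheta)X\le\sqrt\Delta\,\Big(\sum_x(\pi_\theta+\pi_\vartheta)X^2\Big)^{1/2}\le\sqrt{2\Gamma\Delta S}.$$

This proves (6). One of the two divergences is thus at most $\Gamma\Delta$. By the triangle and Pinsker inequalities,

$$\|\eta_\theta-\eta_\vartheta\|_1\le\sqrt{2\Delta}+\sqrt{2\Gamma\Delta}\le2\sqrt{(1+\Gamma)\Delta},$$

which is (7).

For sharpness, consider the tabular *hold-or-reset* model. The hold action has base weight $w$. The only other action has base weight one and draws the next state uniformly. If $\sum_x\theta_x=0$, then

$$h_\theta(x)=\frac{we^{\theta_x}}{1+we^{\theta_x}},\qquad\pi_\theta(x)\propto1+we^{\theta_x}.\tag{8}$$

Let $k=2$ and $h=w/(1+w)>\lambda$, and compare $\theta=0$ with $\vartheta=(t,-t)$. As $t\to0$, we have $S\sim h(1-h)t^2$ and $\Delta\sim h^2t^2/2$. The ratio tends to $2(1-h)/h$, which tends to $2\Gamma$ as $h\downarrow\lambda$. ∎

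*Theorem 5:* Let $\theta^*\in\Theta_\lambda$.

(a) Any solution of (5) satisfies $\mathbb E\,D(\theta^*\|\hat\theta)\le2\Gamma(k-1)/m$.

(b) For even $k$ and $m\ge k/\lambda^2$, there is a tabular model in which every estimator has expected KL error at least $c\,\Gamma k/m$ for some $\theta^*\in\Theta_\lambda$.

(c) Any minimizer $\hat\theta$ of $d_H(\pi_\theta,\tilde\pi)$ over $\Theta_\lambda$ satisfies $\mathbb E\|\eta_{\hat\theta}-\eta_{\theta^*}\|_1\le6\sqrt{k/(\lambda m)}$.

(d) Suppose that $\theta^*$ is $r$-sparse with $\|\theta^*\|_\infty\le K$, and add these constraints to (5). With probability at least $1-\delta$,

$$D(\theta^*\|\hat\theta)\le\frac\Gamma m\Big[3+8r\log\big(n(1+2rKm/\Gamma)\big)+8\log\frac1\delta\Big].$$

*Proof:* Write $X_\theta=\ell_\theta-\ell_{\theta^*}$, $D_\theta=D(\theta^*\|\theta)$ and $\chi^2=\chi^2(\tilde\pi\|\pi_{\theta^*})$. Then $\mathbb E\chi^2=(k-1)/m$. Under $\pi_{\theta^*}$, the function $X_\theta$ has mean $D_\theta$ and second moment at most $2\Gamma D_\theta$.

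(a) The empirical mean of $X_{\hat\theta}$ is nonpositive. Hence

$$D_{\hat\theta}\le\sum_x(\pi_{\theta^*}-\tilde\pi)X_{\hat\theta}\le\sqrt{\chi^2\cdot2\Gamma D_{\hat\theta}},$$

and so $D_{\hat\theta}\le2\Gamma\chi^2$.

(b) Use (8) with $w=e/\Gamma$ and $h=w/(1+w)$. Label the states $\pm1,\dots,\pm k/2$. Let $t=\sqrt{k/m}/(8h)\le1/8$, and set $\theta_{\pm i}=\pm ts_i$ for independent uniform signs $s_i$. These policies are $\lambda$-lazy, and

$$\pi_\theta(\pm i)=\frac{1\pm bs_i}k,\qquad b=\frac{w\sinh t}{1+w\cosh t}\le2ht\le\frac14.$$

Changing one sign changes the law of the sample by KL divergence at most $8mb^2/k\le1/2$, hence by total variation at most $1/2$.

Let $h_\pm$ be the two possible holding probabilities at state $i$. Up to absolute factors, $h_+-h_-$ equals $th(1-h)$, $h_\pm$ equals $h$, and $1-h_\pm$ equals $1-h$. Thus every $\hat h$ satisfies

$$\mathrm{kl}(h_+\|\hat h)+\mathrm{kl}(h_-\|\hat h)\ge\tfrac12d_H^2\big(\mathrm{Ber}(h_+),\mathrm{Ber}(h_-)\big)\ge ct^2h(1-h).$$

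Integrate this against the pointwise minimum of the two sample laws, which has mass at least $1/2$. Since $\pi_\theta(i)\ge1/(2k)$, state $i$ contributes at least $ct^2h(1-h)/k$ to the Bayes risk. Summing over $i$ gives $ck/(mw)$, as claimed.

(c) The triangle inequality for $d_H$ gives $\Delta(\pi_{\hat\theta},\pi_{\theta^*})\le8d_H^2(\tilde\pi,\pi_{\theta^*})\le8\chi^2$. Apply (7) and Jensen's inequality.

(d) By (4), $|X_\theta|\le\log(1/\lambda)\le\Gamma$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$,

$$\mathbb E\,e^{-X_\theta/(4\Gamma)}\le e^{-D_\theta/(8\Gamma)}.$$

A volume bound on each support shows that the feasible set contains an $\ell_1$ net $\mathscr G$ of radius $\Gamma/m$ with $|\mathscr G|\le n^r(1+2rKm/\Gamma)^r$. By Markov's inequality and a union bound, with probability at least $1-\delta$,

$$D_\theta\le\frac2m\sum_iX_\theta(x_i)+\frac{8\Gamma}m\log\frac{|\mathscr G|}\delta\qquad\text{for all }\theta\in\mathscr G.$$

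Apply this to the net point nearest $\hat\theta$. Since $\ell_\theta$ is 1-Lipschitz in $\ell_1$, the approximation costs at most $3\Gamma/m$. ∎

We now drop both laziness and the bound on the weights, and consider deterministic models.

*Lemma 6:* In a deterministic model, $\|\eta_\theta-\eta_\vartheta\|_1\le(2k-1)\|\pi_\theta-\pi_\vartheta\|_1$ for all $\theta,\vartheta$.

*Proof:* On the allowed moves, $\log(\eta_\theta(x,y)/\eta_\vartheta(x,y))=A(x)-C(y)$ for some functions $A$ and $C$. Take a left and a right copy of $\mathscr X$, with potentials $A$ and $C$. Send the signed flow $\eta_\theta(x,y)-\eta_\vartheta(x,y)$ from left $x$ to right $y$.

Every nonzero flow runs from a higher potential to a strictly lower one, so the flow is acyclic. By stationarity, the net outflow is $\pi_\theta-\pi_\vartheta$ on the left and its negative on the right. The total supply is therefore $\|\pi_\theta-\pi_\vartheta\|_1$. Decompose the flow into paths from sources to sinks. Each path has at most $2k-1$ edges. ∎

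Combined with the error of the empirical distribution, Lemma 6 gives a cubic sample bound. Our main result says that no estimator does substantially better, even for one known reward.

*Theorem 7:*

(a) In every deterministic model there is an estimator with

$$\mathbb E\|\eta_{\hat\theta}-\eta_{\theta^*}\|_1\le6\sqrt{k^3/m}.$$

(b) Let $k$ be sufficiently large and $2^{-\sqrt k}\le\varepsilon\le1/900$. There is a deterministic tabular model with at most $k$ states, $q\equiv1$ and a $\{0,1\}$-valued reward, for which the following holds. Any estimator of $\overline R(\theta^*)$ that has error at most $\varepsilon$ with probability at least $2/3$, for every $\theta^*$, requires

$$m\ge\frac{c\,k^3}{\varepsilon^2\log k}.$$

This remains true if the target chain is known to have condition number at most 8.

*Proof:* For (a), choose $\hat\theta$ to minimize $\|\pi_\theta-\tilde\pi\|_1$ to within $\sqrt{k/m}$. Since $\mathbb E\|\tilde\pi-\pi_{\theta^*}\|_1\le\sqrt{k/m}$, we have $\mathbb E\|\pi_{\hat\theta}-\pi_{\theta^*}\|_1\le3\sqrt{k/m}$. Apply Lemma 6. Part (b) is proved in Sec. V. ∎

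For comparison, the sets $\{\eta_\theta>\eta_\vartheta\}=\{A(x)>C(y)\}$ form a class of VC dimension at most $2k$. The minimum-distance estimator [18] therefore learns $\eta_{\theta^*}$ from $O(k/\varepsilon^2)$ observed transitions. Losing the follow-up state costs a factor of nearly $k^2$ in the worst case. By Theorem 5(c), a constant holding probability restores the linear bound.

## V. A Disease Progression Example Requiring Cubically Many States

### A. Background Settings

The example collects many small imbalances in the stationary distribution and sends the sum of their absolute values along a long path.

Let $d=\lfloor(k-1)/6\rfloor$ and $I=\{\pm1,\dots,\pm d\}$. There is a healthy state $o$ and two stages of disease,

$$\mathscr U=\{u_i:i\in I\}\cup\{v_1,\dots,v_d\},\qquad\mathscr W=\{w_i:i\in I\}\cup\{z_1,\dots,z_d\}.$$

From $o$ the patient can stay or move to any state of $\mathscr U$. From $\mathscr W$ the only move is to $o$. Table I lists the moves from $\mathscr U$ to $\mathscr W$, with masses to be chosen below. The reward is one on the moves $v_j\to z_{j+1}$ and zero elsewhere.

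**TABLE I.** Moves between the two stages.

| Move | Range | Mass $\gamma$ |
|---|---|---|
| $u_i\to w_i$ | $i\in I$ | $1-p_i$ |
| $u_i\to z_1$ | $i\in I$ | $s_i$ |
| $v_d\to w_i$ | $i\in I$ | $p_i$ |
| $v_j\to z_j$ | $1\le j\le d$ | $1-G$ |
| $v_j\to z_{j+1}$ | $1\le j<d$ | $G$ |

For $t\in(-1,1)^d$, set $t_{-i}=-t_i$ and $T=\sum_{i=1}^d|t_i|$. Fix $\beta>0$ and let $L=3d-1+\beta$. Define a probability distribution by

$$\pi^t(o)=\frac12,\qquad\pi^t(u_i)=\frac{1+t_i}{4L},\qquad\pi^t(v_d)=\pi^t(z_1)=\frac\beta{4L},\tag{9}$$

with mass $1/(4L)$ on every other state. Let $\zeta=2d\,2^{-d/2}$. For large $k$, we have $\zeta\le\varepsilon$.

*Lemma 8:* Suppose $G_0:=T+1-\beta\in[0.7,0.8]$. Then $\pi^t=\pi_\theta$ for some $\theta$ whose chain has condition number at most 8 and satisfies

$$\overline R(\theta)=\frac{(d-1)G}{4L}\quad\text{for some }G\in[G_0,G_0+\zeta].\tag{10}$$

*Proof:* For $G\in[G_0,G_0+\zeta]\subset[0.7,0.9]$, put

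$$\omega=\frac{(1-G)^d}{G^{d-1}}\le2^{-d}.$$

On $[\max(0,-t_i),1]$, the function $p(p+t_i)-\omega(1-p)$ increases strictly from a negative value to a positive one. Let $p_i$ be its root, which is continuous in $G$, and let $s_i=p_i+t_i$. Then

$$s_ip_i=\omega(1-p_i),\qquad0<s_i-\max(t_i,0)=\min(s_i,p_i)\le\sqrt\omega.\tag{11}$$

Hence $F(G):=\sum_{i\in I}s_i=\sum_{i\in I}p_i$ lies in $[T,T+\zeta]$. The continuous map $G\mapsto F(G)+1-\beta$ sends $[G_0,G_0+\zeta]$ into itself. Take $G$ to be a fixed point.

The masses in Table I now sum to $1+t_i$ at $u_i$, to $\beta$ at $v_d$ and at $z_1$, and to one at every other state of $\mathscr U\cup\mathscr W$. Their total is $L$.

We claim that $\gamma(x,y)=\alpha(x)b(y)$ on all these moves, for positive functions $\alpha$ and $b$. Choose the factors successively along the path $z_1,v_1,z_2,\dots,z_d,v_d$. The alternating product of the masses on this path gives $\alpha(v_d)b(z_1)=\omega$. Set $\alpha(u_i)=s_i/b(z_1)$ and $b(w_i)=p_i/\alpha(v_d)$. By (11), $\alpha(u_i)b(w_i)=s_ip_i/\omega=1-p_i$, which proves the claim.

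Define $\theta$ by

$$e^{\theta_o}=L,\qquad e^{\theta_x}=\sum_y\gamma(x,y)\ \ (x\in\mathscr U),\qquad e^{\theta_y}=b(y)\ \ (y\in\mathscr W).$$

The chain stays at $o$ with probability $1/2$. Otherwise it passes through $(x,y)\in\mathscr U\times\mathscr W$ with conditional probability $\gamma(x,y)/L$, and then returns. Thus $\pi_\theta(o)=1/2$ and $\eta_\theta(x,y)=\gamma(x,y)/(4L)$, giving (9) and (10).

From every state, the chain $M$ is at $o$ after two steps with probability at least $1/4$. Its ergodic coefficient therefore satisfies $\tau(M^2)\le3/4$, and the condition number is at most $\sum_{j\ge0}\tau(M^j)\le8$. ∎

### B. Learning Performance

By (10), estimating the average reward amounts to estimating $\sum_i|t_i|$. We use the following result, which incorporates Bernstein's estimate for polynomial approximation of $|z|$.

*Lemma 9 ([15, Lemma 1]):* There is $c_0>0$ such that, for every even $J>0$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $J$ and

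$$g:=\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c_0/J.$$

*Proof of Theorem 7(b):* Let $J$ be the smallest even integer with $2^J\ge20d$. Set $\sigma=60\varepsilon/(dg)$, which is less than one for large $k$. Under hypothesis $j\in\{0,1\}$, draw $t_1/\sigma,\dots,t_d/\sigma$ independently from $\nu_j$.

The two means of $T$ differ by $60\varepsilon$. Let $T_0$ be their midpoint, and use $\beta=T_0+1/4$ under both hypotheses. Since $T_0\le d\sigma=O(\log d)$, we have $(d-1)/(4L)\ge1/13$ for large $k$.

We first show that the average rewards are separated. By Chebyshev's inequality, $T$ is within $15\varepsilon$ of its mean except with probability at most $16/(dg^2)\le1/20$. On this event, $G_0=3/4+T-T_0$ lies in $[0.7,0.8]$, so Lemma 8 applies. It gives $G\ge3/4+15\varepsilon$ under hypothesis 1 and $G\le3/4-14\varepsilon$ under hypothesis 0. By (10), the two ranges of average rewards are at least $29\varepsilon/13>2\varepsilon$ apart.

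Let $Q_j$ be the law of $m$ draws from $\pi^t$, averaged over hypothesis $j$. An estimator with the stated accuracy yields a test whose two error probabilities sum to at most $2/3+1/10$. Consequently,

$$\mathrm{TV}(Q_0,Q_1)\ge7/30.\tag{12}$$

We next bound this distance from above. Erase the sign in each observation $u_{\pm i}$. By (9), the law of the resulting sample does not depend on $t$. Condition on it, and let $N_i$ be the number of observations in the pair $u_{\pm i}$. The sign strings of different pairs are then independent under each hypothesis.

Relative to the uniform law on $\{\pm1\}^{N_i}$, the string $\xi$ of pair $i$ has density

$$\int\prod_{l=1}^{N_i}(1+\sigma z\xi_l)\,d\nu_j(z)=\sum_{S\subseteq\{1,\dots,N_i\}}\sigma^{|S|}\Big(\int z^{|S|}d\nu_j\Big)\prod_{l\in S}\xi_l.$$

The terms with $|S|\le J$ agree for $j=0,1$. By Parseval's identity and the Cauchy-Schwarz inequality, the total variation distance between the two laws of $\xi$ is at most $\big(\sum_{l>J}\binom{N_i}l\sigma^{2l}\big)^{1/2}$.

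The count $N_i$ is binomial with mean $m/(2L)\le m/d$, so $\mathbb E\binom{N_i}l\le(m/d)^l/l!$. Summing over the pairs and applying Jensen's inequality,

$$\mathrm{TV}(Q_0,Q_1)\le d\Big(\sum_{l>J}\frac{(m\sigma^2/d)^l}{l!}\Big)^{1/2}.$$

If $m\sigma^2/d\le J/(4e)$, the $l$th term is at most $4^{-l}$. The distance is then at most $d2^{-J}\le1/20$, contradicting (12). Therefore

$$m>\frac{dJ}{4e\sigma^2}=\frac{d^3g^2J}{14400\,e\,\varepsilon^2}\ge\frac{c\,k^3}{\varepsilon^2\log k}.\qquad∎$$

## VI. Conclusion

Sparse lookahead policies can be learned without observing any prescription, from a number of states logarithmic in the number of features. For chains with an unrestricted weight at each state, the sample complexity is cubic in general, up to a logarithm, and linear under constant laziness. Rapid mixing does not remove the cubic cost, and slow mixing does not affect the linear bound.

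The factor $\log k$ between the two bounds of Theorem 7 remains open. Algorithm 1 and program (5) are convex methods, but we make no running-time claim for the other estimators.
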